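# Nonlinear Function-on-Function Regression from Noisy, Discretely Observed Curves: Minimax Rates, Phase Transitions and Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a nonlinear regression operator from $n$ pairs of curves when each predictor curve is measured only $J$ times, with noise. The predictor is a Gaussian process with unknown covariance, and the operator is Hölder continuous in the sup norm. For all $n$ and $J$ and every bounded noise level, we determine the minimax predictive risk up to a power of $\log\log n$. We do so for a common grid, for curve-specific random locations, and for the best possible design. With random locations, the risk passes through five regimes as $J$ grows, including a plateau on which further measurements do not improve the rate. Neither standard design is optimal in general. The optimal rate is reached by choosing about $\log n$ random locations per curve and spending the remaining measurements on replicates. For longitudinal data with a Poisson number of visits of fixed mean, the operator can be estimated consistently, with a rate exponent that does not depend on the smoothness of the curves. The main tool is an approximation theorem for sup-norm Hölder functionals that controls both the number and the size of the frequencies used.

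**Keywords:** function-on-function regression, separable operators, measurement error, irregular functional data, minimax rates, optimal design

## 1 Introduction

Functional data are recorded at finitely many locations and with error, so a basic question is how many measurements per curve are needed. For mean and covariance estimation, the answer is a transition from a sparse to a dense regime (Cai and Yuan, 2011; Zhang and Wang, 2016). For functional linear regression, the question goes back to Yao et al. (2005) and was recently answered by Yan and Yao (2026).

We ask the same question for the nonparametric model
$$
Y(t)=G_0(X)(t)+\varepsilon(t),\qquad t\in[0,1],
$$
where $G_0$ is a general nonlinear operator. Hsing, Huang and Morimoto (2026) estimated $G_0$ by separable neural operators. They proved consistency when $X$ is Gaussian, $G_0$ is Hölder in the sup norm, and the predictors are observed without error on a common grid that becomes dense. Their implementation uses irregular, curve-specific grids. This leaves open the attainable rate, the effect of the design, and the case of sparse or noisy predictors.

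For completely observed predictors, rates over such classes are known to be slow (Mas, 2012; Meister, 2016; Adcock et al., 2024, 2025). Liu (2026) found the sharp rate for Lipschitz maps between Hilbert spaces under a known product law. With eigenvalues of order $j^{-2\beta-1}$ and a scalar response, the squared risk has order $(\log n)^{-2\beta-2}$. These results do not cover noisy point measurements.

Let the curves have smoothness $\beta$, let $G_0$ have Hölder exponent $\alpha$, and write $m=\log n$. Suppose that each predictor is measured at $J$ independent uniform locations with unit noise variance. We show that the minimax risk is $\rho^\alpha$, up to a power of $\log\log n$, with $\rho$ as follows.

| Measurements per curve | Order of $\rho$ |
|---|---|
| $J\le m^{1/(2\beta+1)}$ | $J^{-2\beta-2}$ |
| $m^{1/(2\beta+1)}\le J\le m$ | $(Jm)^{-1}$ |
| $m\le J\le m^{1+1/(2\beta)}$ | $m^{-2}$ |
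| $m^{1+1/(2\beta)}\le J\le m^{(2\beta+1)^2/(2\beta)}$ | $m^{-1}J^{-2\beta/(2\beta+1)}$ |
| $J\ge m^{(2\beta+1)^2/(2\beta)}$ | $m^{-2\beta-2}$ |

We also find the rate for a common grid and the best rate over all designs. For curves as rough as Brownian motion, both standard designs need about $m^4$ measurements per curve to match complete observation. The optimal design needs about $m^2$.

The upper bounds do not come from reconstructing individual curves. We approximate $G_0$ by products of a plane wave and a monomial in a few point values, and estimate each product almost without bias. Noise makes monomials only moderately more expensive to estimate, whereas the cost of a plane wave is exponential in its squared frequency. The main difficulty is therefore to control the frequencies. We do this through a dimension-free inequality for functions whose gradient is bounded in $\ell_1$ (Lemma S.6). Related results are the junta theorem of Austin (2013) and the Jackson inequalities on the discrete cube of Ivanisvili et al. (2024).

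Section 2 defines the estimator, and Section 3 gives the assumptions and results. All proofs are in the Supplement, whose labels carry the prefix S.

## 2 Separable Estimators from Split Measurements

Least squares with noisy features is biased, because the noise enters the squared residual. We instead multiply two residuals computed from conditionally independent measurements of the same curve. This is a nonlinear version of the usual removal of diagonal terms in sparse functional data analysis (Yao et al., 2005; Yan and Yao, 2026). Put $M=n^{1/20}$.

**Definition 2.1 (Split features).** Split features are two $\mathbb R^N$-valued statistics $\Phi',\Phi''$, possibly randomized, of the measurements on one predictor curve, such that:

- given $X$, they are independent and have the same known mean $\varphi(X)$;
- $N\le M$, and every component has $L^4$ norm at most $M$.

Suppose that $\tilde Y_i=Y_i(t_i)+e_i$ is observed at a uniform random location $t_i$. Divide $[0,1]$ into $p=\lceil M\rceil$ equal intervals $B_1,\dots,B_p$, and put $\tilde Y_{i,q}=p\,\mathbf 1(t_i\in B_q)\tilde Y_i$. Define
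$$
\hat\theta_q\in\operatorname*{argmin}_{|\theta|_1\le M}\ \frac1n\sum_{i=1}^n(\tilde Y_{i,q}-\theta^\top\Phi_i')(\tilde Y_{i,q}-\theta^\top\Phi_i''),
\qquad
\hat G(x)(t)=\sum_{q=1}^p\hat\theta_q^\top\varphi(x)\,\mathbf 1(t\in B_q).
\tag{1}
$$
This is a finite-rank separable operator in the sense of Hsing et al. (2026). Its features are constructed in Section S.5 and do not depend on the covariance of $X$.

## 3 Theoretical Results

We write $\|\cdot\|_{\sup}$ for the sup norm on $[0,1]$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\alpha,\beta,\kappa,\nu,C_0$ below.

### 3.1 Model assumptions and sampling design

Fix $\beta>0$. We use an interpolating wavelet basis of $[0,1]$ (Deslauriers and Dubuc, 1989; Donoho, 1992; see also Cohen, 2003). It consists of functions $\psi_j\in C^r[0,1]$, for an integer $r>\beta+1$, and linear functionals $\xi_j$, $j\ge1$. Call $\{j:2^L\le j<2^{L+1}\}$ the $L$-th block. After normalization, the following hold.

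- **(B1)** $\xi_j(\psi_{j'})=\mathbf 1(j=j')$. Each $\xi_j$ combines at most $C$ point evaluations, with coefficients bounded by $Cj^\beta$. For large $L$, the functionals $\xi_1,\dots,\xi_{2^L}$ use only points of $2^{-L}\mathbb Z$.
- **(B2)** $\|\psi_j^{(q)}\|_{\sup}\le Cj^{q-\beta}$ for $0\le q\le r$. Each $\psi_j$ vanishes outside an interval, and within a block no point lies in more than $C$ of these intervals.
- **(B3)** $(\psi_j)$ is a Riesz basis of the Sobolev space $H^{\beta+1/2}[0,1]$.

**Assumption 3.1.** $X=\sum_j\xi_j(X)\psi_j$, where the coefficients form a centered Gaussian sequence with covariance between $\kappa^{-1}I$ and $\kappa I$, for a fixed $\kappa\ge1$.

**Remark 1.**

(a) The variance of $\sum_j a_j\xi_j(X)$ is the squared norm of $\sum_j a_j\xi_j$ as a functional on the reproducing kernel Hilbert space of $X$. By (B3), the assumption holds for some $\kappa$ whenever that space is $H^{\beta+1/2}[0,1]$. Examples are Matérn processes of any smoothness $\beta$, and fractional Brownian motion started from an independent normal value. This is our only use of (B3).

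(b) For $\beta<1$, the assumption implies the canonical-metric condition of Hsing et al. (2026). It is stronger, since it also bounds the roughness of $X$ from below.

The conditions on the operator follow that paper.

**Assumption 3.2.** $G_0$ maps $C[0,1]$ to itself and $G_0(0)=0$. For fixed $\alpha\in(0,1]$, $\nu\ge0$ and $C_0>0$:

(i) $\|G_0(x)-G_0(x')\|_{\sup}\le C_0u^\nu\|x-x'\|_{\sup}^\alpha$ whenever $u\ge1$ and $\|x\|_{\sup},\|x'\|_{\sup}\le u$.

(ii) Each $G_0(x)$ is absolutely continuous, and $\mathbb E\operatorname{ess\,sup}_t|G_0(X)'(t)|^2\le C_0^2$.

**Assumption 3.3.** For $n\ge3$ i.i.d. pairs $(X_i,Y_i)$, we observe $(t_i,\tilde Y_i)$ as in Section 2, and at most $J$ pairs $(S_{i,l},X_{i,l})$ per curve, where
$$
X_{i,l}=X_i(S_{i,l})+\sigma\eta_{i,l}.
$$
The $\eta_{i,l}$ are standard normal and $\sigma\in[0,1]$ is known. The response errors have fixed centered laws with $\mathbb E\varepsilon(t)^2+\mathbb Ee_i^2\le C_0^2$. The array $(S_{i,l})$ and all the $X_i,\varepsilon_i,e_i,t_i,\eta_{i,l}$ are mutually independent.

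A *design* is a joint law of the locations $(S_{i,l})$. Put
$$
m=\log n,\qquad K=J\wedge m,\qquad v=(\sigma^2/J)^{2\beta/(2\beta+1)}.
$$
We single out three designs.

- **(G) Common grid.** Here $J=2^L+1$, and each curve is measured on $2^{-L}\mathbb Z\cap[0,1]$.
- **(U) Uniform locations.** Each curve has its own $J$ independent uniform locations.
- **(R) Replicated locations.** Each curve has its own $\lfloor K\rfloor$ independent uniform locations, each measured $\lfloor J/\lfloor K\rfloor\rfloor$ times.

### 3.2 Main results

The predictive risk is
$$
\mathcal R(\hat G,G_0)=\mathbb E\int_0^1\{\hat G(X)(t)-G_0(X)(t)\}^2\,dt,
$$
where $X$ is independent of the data. For a design $\mathrm D$, let $\mathfrak M_{\mathrm D}=\inf_{\hat G}\sup\mathcal R(\hat G,G_0)$. The supremum is over the laws of $X$ and the operators allowed by Assumptions 3.1 and 3.2.

**Theorem 3.1.** Define
$$
\begin{aligned}
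\rho_{\mathrm G}&=J^{-2\beta}+m^{-2\beta-2}+\frac vm,\\
\rho_{\mathrm U}&=K^{-2\beta-2}+\frac1m\min\Big(v,\frac{\sigma^2}K\Big),\\
\rho_{\mathrm R}&=K^{-2\beta-2}+\frac{\sigma^2}{Jm}.
\end{aligned}
$$
Under Assumptions 3.1–3.3, the following hold for all $n$, $J$ and $\sigma$.

(i) For each $\mathrm D\in\{\mathrm G,\mathrm U,\mathrm R\}$,
$$
c\,\rho_{\mathrm D}^\alpha\le\mathfrak M_{\mathrm D}\le C\rho_{\mathrm D}^\alpha\log^C(3K).
$$

(ii) The lower bound $c\rho_{\mathrm G}^\alpha$ holds for every common grid of at most $J$ points. The lower bound $c\rho_{\mathrm R}^\alpha$ holds for every design.

(iii) If $J\log(2J)+\sigma^2J^C\le m$, then $\mathfrak M_{\mathrm U}\asymp J^{-2\alpha(\beta+1)}$.

**Corollary 3.2.** Let the locations on different curves be independent Poisson processes with a fixed constant intensity. For fixed $\sigma>0$, the minimax risk is
$$
(\log n)^{-2\alpha}(\log\log n)^{O(1)}.
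$$
For $\sigma=0$, it has exact order $(\log\log n/\log n)^{2\alpha(\beta+1)}$.

**Remark 2.**

(a) Each noise term is an effective error variance divided by $\log n$, as in scalar regression with normal errors in variables (Fan and Truong, 1993). On a grid this variance is $v$, the error of smoothing one curve. Under (U), the estimator can use the rare curves on which nearly $K$ locations cluster where they are needed, which gives $\sigma^2/K$. Chance clusters exceed their expected size by at most $O(\log n)$ points. This explains the plateau, which deliberate replication removes.

(b) Irregular sampling helps: $\rho_{\mathrm U}\le J^{-1/(2\beta+1)}\rho_{\mathrm G}$ whenever $J\le m$.

(c) The upper bounds use one measurement per response curve. The lower bounds hold even if the responses are observed completely and without error. The response sampling frequency therefore does not affect the rates.

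(d) The lower bounds hold at a single known law of $X$. This law can be any Matérn process of half-integer smoothness, including the one simulated by Hsing et al. (2026), with constants depending on the law.

(e) The risk measures recovery of the operator, so the new curve is completely observed. We have not removed the factor $\log^C(3K)$ in general. The estimator uses $\sigma$ and the class parameters, and we make no claim about its numerical performance.

# Supplementary Material

## S.1 Proofs of Theorem 3.1 and Corollary 3.2

The proofs rest on four propositions, which are proved in Sections S.3–S.6 using the lemmas of Section S.2. Let $\mathcal F$ be the class of real functionals that vanish at $0$ and satisfy the bound in Assumption 3.2(i). For given split features, put
$$
\mathcal A(\varphi)=\sup_{f\in\mathcal F}\ \inf_{|\theta|_1\le M}\|f(X)-\theta^\top\varphi(X)\|_2^2 .
$$

**Proposition S.1.** The estimator (1) satisfies $\mathcal R(\hat G,G_0)\le\mathcal A(\varphi)+Cn^{-1/10}$.

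In the next two propositions, $k$ is an integer exceeding a large constant $k_0$, and $\epsilon=k^{-1-\beta}$. An *$(H,T)$-atom* is a function on $\mathbb R^d$ of the form
$$
\xi\mapsto e^{\mathrm i\omega\cdot\xi}\xi^\gamma,\qquad|\operatorname{supp}\omega|\le H,\quad|\gamma|\le H,\quad\sum_jj^\beta|\omega_j|\le T,
$$
where $\gamma$ is a multi-index of total degree $|\gamma|$.

**Proposition S.2.** Let $d\le k^{2+2/\beta}$, and take either

(a) $H=\lceil Ck\log^3k\rceil$ and $T=Ck^{1+\beta}\log^3k$, or

(b) $H=\lceil Ck\rceil$ and $T=k^C$.

There is a family of at most $k^{C_1H}$ $(H,T)$-atoms with the following property. Let $f\in\mathcal F$, and let $\xi$ be a centered Gaussian vector in $\mathbb R^d$ with covariance between $(2\kappa)^{-1}I$ and $2\kappa I$. Then $f(\sum_{j\le d}\xi_j\psi_j)$ is within $C\epsilon^\alpha$ in $L^2$ of a combination of these atoms whose coefficients have $\ell_1$ norm at most $k^{C_1H}$.

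**Proposition S.3.** There is a constant $c_1>0$ for which the following holds. Let $(H,T)$ be as in Proposition S.2, and assume one of two conditions.

(i) The design is (U), and some integer $P$ satisfies $H\le P\le c_1J$ and $P\log k+\sigma^2T^2/P\le c_1m$.

(ii) The design is (G), or it is (U) with $0<mv\le\sigma^2$. In addition, $H\log^2k+T^2v\log k\le c_1m$.

Then there are split features with $\mathcal A(\varphi)\le C\epsilon^{2\alpha}$ under (U), and $\mathcal A(\varphi)\le C(\epsilon^2+J^{-2\beta}\log k)^\alpha$ under (G).

Call $X$ *local* if, for every $k\ge1$, there are disjoint intervals $I_1,\dots,I_k$ and linear functionals $\zeta_1,\dots,\zeta_k$ on $C[0,1]$ such that:

- each $\zeta_j$ has norm at most $Ck^\beta$, and the $\zeta_j(X)$ are independent standard normal;
- $g_j(s)=\operatorname{Cov}(\zeta_j(X),X(s))$ vanishes off $I_j$ and is bounded by $Ck^{-\beta}$.

The process with independent standard normal coefficients is local. Indeed, intervals with overlap at most $C$ can be split into $C$ families of pairwise disjoint intervals. By (B2), a block of size of order $k$ therefore contains $k$ wavelets with disjoint intervals, and we take the corresponding $\xi_j$.

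A half-integer Matérn process is also local. Its covariance is the Green function of a differential operator $Q$ of order $2\beta+1$. Take disjoint smooth bumps $b_j$ of width $1/k$, and set $\zeta_j(x)=\int xQb_j\big/(\int b_jQb_j)^{1/2}$. Then $g_j=b_j/(\int b_jQb_j)^{1/2}$, and both $\int b_jQb_j$ and $\int|Qb_j|$ have order $k^{2\beta}$.

**Proposition S.4.** Let $X$ be local, and condition on the locations. Each quantity below is a lower bound for the Bayes risk under a prior that does not depend on the locations.

(i) $cK^{-2\alpha(\beta+1)}$, if each curve has at most $J$ measurements.

(ii) Fix $k$, $N$ and one interval $I_j$, and suppose that each curve has at most $N$ measurements in $I_j$. The bound is $c\{m(k^{2\beta}+N/\sigma^2)\}^{-\alpha}$ if $\sigma>0$. If $N=0$, the bound $ck^{-2\alpha\beta}$ holds for every $\sigma$.

**Proof of Theorem 3.1.** *Lower bounds.* For any design, Proposition S.4(i), together with S.4(ii) for $k=1$ and $N=J$, gives $c\rho_{\mathrm R}^\alpha$. A common grid misses one of $J+1$ disjoint intervals, which gives $cJ^{-2\alpha\beta}$.

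For the remaining terms, let $\sigma>0$ and $k=\lceil(J/\sigma^2)^{1/(2\beta+1)}\rceil$. Then $k^{2\beta}+J/(k\sigma^2)\le C/v$. For a common grid, some $I_j$ contains at most $J/k$ points, which gives $c(v/m)^\alpha$.

Under (U), choose $I_j$ of length at most $1/k$. By the Chernoff bound, with probability at least $1/2$, every curve has at most
$$
\min\{J,\,C(J/k+m)\}\le C(J/k+K)
$$
locations in $I_j$. This gives $c\{m(1/v+K/\sigma^2)\}^{-\alpha}$, and completes the lower bounds.

*Upper bounds.* Let $\rho$ be $\rho_{\mathrm G}$ or $\rho_{\mathrm U}$, so that $\rho\ge K^{-2\beta-2}$. For a small constant $c_2$, put
$$
L_K=\log(3K),\qquad k=\lfloor c_2\,\rho^{-1/(2\beta+2)}L_K^{-5}\rfloor .
$$
If $k\le k_0$, then $\rho L_K^C\ge c$, and the zero estimator suffices. Otherwise use case (a) of Proposition S.2. Since $\log k\le L_K$,
$$
H\le Cc_2K/L_K^2,\qquad T^2\le Cc_2/(\rho L_K^4).
$$
We check a condition of Proposition S.3, taking $c_2$ small enough.

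- Under (G), $v\le m\rho$, so condition (ii) holds.
- Under (U) with $\sigma^2/K\le v$, we have $\sigma^2/K\le m\rho$. Condition (i) holds with $P=H+\lceil c_1K/(4L_K)\rceil$.
- Under (U) with $v<\sigma^2/K$, the inequality $v\ge\sigma^2/J$ forces $K=m$. Thus $0<mv\le\sigma^2$ and $v\le m\rho$, so condition (ii) holds.

Propositions S.1 and S.3 now give the upper bounds, since $n^{-1/10}\le C\rho^\alpha$.

Under (R), averaging the replicates produces design (U) with $\lfloor K\rfloor$ locations and noise variance at most $2\sigma^2\lfloor K\rfloor/J$. The corresponding $\rho_{\mathrm U}$ is at most $C\rho_{\mathrm R}$.

For part (iii), use case (b) of Proposition S.2 with $k=\lfloor c_2J\rfloor$. Condition (i) of Proposition S.3 holds with $P=H$. The zero estimator again covers $k\le k_0$. ∎

**Proof of Corollary 3.2.** With probability tending to one, no curve has more than $2m/\log m$ measurements. Proposition S.4, with $k=1$ in part (ii), gives the lower bounds.

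Put $J_0=\lfloor m/(4\log m)\rfloor$. A curve has at least $J_0$ measurements with probability $n^{-1/4+o(1)}$. Outside an event of probability $O(n^{-1/2})$, there are $\lceil\sqrt n\rceil$ such curves. Keep $J_0$ randomly chosen measurements on each, and apply Theorem 3.1(i) if $\sigma>0$, or Theorem 3.1(iii) if $\sigma=0$. On the exceptional event use the zero estimator. ∎

## S.2 Auxiliary lemmas

**Lemma S.5 (Path bounds).** Let $X=\sum_j\xi_j\psi_j$ have centered Gaussian coefficients with variances at most $2\kappa$.

(i) For $q<\infty$, the $L^q$ norm of $\|X\|_{\sup}$ is at most $C_q$. That of $\|\sum_{j>d}\xi_j\psi_j\|_{\sup}$ is at most $C_qd^{-\beta}\sqrt{\log(2d)}$.

(ii) $\|X(s)-X(s')\|_2\le C|s-s'|^{\beta'}$, where $\beta'=\beta\wedge\frac12$.

(iii) Let $\lambda$ be a signed measure of total variation at most one on an interval $I$. If $\lambda$ annihilates polynomials of degree less than $r$, then $\|\lambda(X)\|_2\le C|I|^\beta$.

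*Proof.* By (B2), the contribution of block $L$ has sup norm at most $C2^{-L\beta}\max_j|\xi_j|$. The maximum over the block has $L^q$ norm at most $C_q\sqrt{L+1}$, which gives (i). By (B2) and Taylor's formula with integral remainder, block $L$ contributes at most $C2^{-L\beta}\min(1,2^L|s-s'|)$ in (ii), and at most $C2^{-L\beta}\min\{1,(2^L|I|)^r\}$ in (iii). Sum over $L$. ∎

Let $h_q$ be the orthonormal Hermite polynomials for the standard normal law, and let $h_\gamma$ be their tensor products. For a tail of the Hermite expansion, the Poincaré inequality gives a bound of order $\tau^{-1}$. The next lemma gives $\tau^{-2}$ from an $\ell_1$ bound on the gradient.

**Lemma S.6 (Spectral tail).** Let $Z\sim N(0,I_d)$. Let $F=\sum_\gamma F_\gamma h_\gamma$ be real and locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. For finitely supported positive measures $\pi_j$ on $(0,\infty]$, put
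$$
\mu(\gamma)=\sum_j\int(1-e^{-t\gamma_j})\,\pi_j(dt),\qquad w_j=\int\sqrt{t\wedge1}\,\pi_j(dt),
$$
with $\infty\cdot0=0$. There is a universal constant $C$ such that, for all $\tau>0$,
$$
\sum_{\mu(\gamma)>\tau}F_\gamma^2\le\frac{CB^2}{\tau^2},\qquad B=\Big\|\sum_jw_j|\partial_jF(Z)|\Big\|_2 .
$$

*Proof.* Let $P_t^j$ be the Ornstein–Uhlenbeck semigroup in coordinate $j$.

First work in one dimension. Let $Z'$ be an independent copy of $Z$, and put $Z_a=Z\cos a+Z'\sin a$. Since $Z_a$ is independent of $dZ_a/da$,
$$
\mathbb E|u(Z)-u(Z_a)|\le a\sqrt{2/\pi}\;\mathbb E|u'(Z)|.
$$
This is the rotation argument of Pisier (1986); see also Ledoux (1994). Apply it to $u=g|g|$ with $a=\arccos e^{-t}\le\min(\sqrt{2t},\pi/2)$. Since $(x-y)^2\le2\big|x|x|-y|y|\big|$,
$$
\langle g,(I-P_t)g\rangle=\tfrac12\mathbb E\{g(Z)-g(Z_a)\}^2\le3\sqrt{t\wedge1}\;\mathbb E|gg'|.
$$
The bounded operator $\mathcal L=\sum_j\int(I-P_t^j)\,\pi_j(dt)$ has eigenvalues $\mu(\gamma)$. Applying the last inequality in each coordinate gives
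$$
\langle g,\mathcal Lg\rangle\le3\|g\|_2\Big\|\sum_jw_j|\partial_jg|\Big\|_2 .
\tag{S.1}
$$

The operator $e^{-s\mathcal L}$ is a compound Poisson mixture of products $\prod_jP_{t_j}^j$. Hence $|\partial_je^{-s\mathcal L}F|\le e^{-s\mathcal L}|\partial_jF|$. For $g=(I-e^{-s\mathcal L})^2F$, the last norm in (S.1) is therefore at most $4B$.

Write $E(\tau)=\sum_{\mu(\gamma)>\tau}F_\gamma^2$ and $\Xi=\sup_\tau\tau^2E(\tau)$. This supremum is finite because $\mu$ is bounded. We have
$$
\|g\|_2^2\le\sum_\gamma\{1\wedge s\mu(\gamma)\}^4F_\gamma^2=\int_0^{1/s}4s^4\tau^3E(\tau)\,d\tau\le2\,\Xi s^2,
$$
and also
$$
\langle g,\mathcal Lg\rangle\ge s^{-1}(1-e^{-1})^4E(1/s).
$$
Thus (S.1) yields $s^{-2}E(1/s)\le CB\sqrt\Xi$ for every $s>0$. Taking the supremum over $s$ gives $\Xi\le CB^2$. ∎

The coordinates of the vector $\xi$ in Proposition S.2 are dependent. To obtain independent ones, write
$$
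\xi=\xi'+a_0Z,\qquad a_0^2=1/(4\kappa),
$$
where $Z\sim N(0,I_d)$ and $\xi'$ is an independent Gaussian vector. The next lemma removes $\xi'$ at the price of a polynomial factor. Put $\vartheta=\{1-1/(8\kappa^2)\}^{1/2}$.

**Lemma S.7 (Removing the dependent part).** Let $A\subset\{1,\dots,d\}$. Let $\Gamma(y,\xi')=\sum_\omega e^{\mathrm i\omega\cdot y}c_\omega(\xi')$ be a finite sum over distinct $\omega\in\mathbb R^A$, with $\sup_y\|\Gamma(y,\xi')\|_2\le B$. For each integer $D\ge1$, there are polynomials $p_\omega$ of degree at most $D$ such that
$$
\Big\|\mathbb E[\Gamma(\xi_A,\xi')\mid\xi]-\sum_\omega e^{\mathrm i\omega\cdot\xi_A}p_\omega(\xi)\Big\|_2^2\le B^2(1-\vartheta)^{-|A|}\vartheta^D .
$$
The coefficients of each $p_\omega$ have $\ell_1$ norm at most $B(CdD)^{CD}$.

*Proof.* In an eigenbasis of $\operatorname{Cov}(\xi)$, the coordinate pairs of $(\xi',\xi)$ are independent, with correlations at most $\vartheta$. Conditioning a function of $\xi'$ on $\xi$ therefore multiplies each Hermite coefficient of degree $q$ by a factor of at most $\vartheta^q$.

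Let $p_\omega$ be the Hermite truncation of $\mathbb E[c_\omega\mid\xi]$ at degree $D$. Averaging $e^{-\mathrm i\omega\cdot y}\Gamma(y,\xi')$ over large cubes in $y$ shows that $\|p_\omega\|_2\le\|c_\omega\|_2\le B$. In whitened coordinates, $p_\omega$ has at most $(d+1)^D$ Hermite terms, and each Hermite polynomial has coefficient sum at most $D^D$. The rows of the whitening matrix have $\ell_1$ norm at most $\sqrt{2\kappa d}$. This proves the coefficient bound.

For fixed $y$, put $R_y=\sum_\omega e^{\mathrm i\omega\cdot y}\{\mathbb E[c_\omega\mid\xi]-p_\omega(\xi)\}$. Choose standard normal coordinates $(V,V')$ for $\xi$, with $V$ an invertible linear function of $\xi_A$. Expand $R_y=\sum_\gamma h_\gamma(V)r_{y,\gamma}(V')$. Only total degrees above $D$ occur, so
$$
\sum_\gamma\vartheta^{-|\gamma|}\|r_{y,\gamma}\|_2^2\le\vartheta^DB^2 .
$$
By the Cauchy–Schwarz inequality, simultaneously for all $y$,
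$$
\mathbb E\big[|R_y|^2\mid V\big]\le\vartheta^DB^2\sum_\gamma\vartheta^{|\gamma|}h_\gamma(V)^2 .
$$
Set $y=\xi_A$, which is a function of $V$, and take expectations. ∎

**Lemma S.8 (Replacing Hermite polynomials by waves).** Let $d\le k^{2+2/\beta}$ and $1\le\tau\le k^{3+\beta}$, and put $\eta=\epsilon/d$. There is a linear operator $\mathsf w$ on $L^2(N(0,1))$ with the following properties.

(i) $\mathsf w1=1$, $\|\mathsf w\|\le1+2\eta$, and $\|u-\mathsf wu\|_2\le3\eta\|u\|_4$ for all $u\in L^4$.

(ii) For $1\le q\le16\tau^2$, the function $\mathsf wh_q$ is a trigonometric polynomial bounded by $k^C$. Its frequencies lie in a fixed lattice $k^{-C}\mathbb Z$ and have size at most $C\sqrt q\log k$.

*Proof.* Let $\chi$ be the convolution of $\mathbf 1_{[-R_0,R_0]}$ with the standard normal density. Taking $R_0=C\sqrt{\log k}$ gives $\|1-\chi\|_4\le\eta$ and $\int\chi(z)e^{z^2/4}dz\le k^C$.

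Define $\mathsf w_0u=\mathbb Eu+\chi\cdot(u-\mathbb Eu)$. For centered $u_0$, we have $|\mathbb E\chi u_0|=|\mathbb E(1-\chi)u_0|\le\eta\|u_0\|_2$. Expanding the square then gives $\|\mathsf w_0\|\le1+\eta$. Also, $\|u-\mathsf w_0u\|_2\le2\eta\|u\|_4$.

Cramér's inequality states that $|h_q(z)|\le e^{z^2/4}$ for real $z$ (Indritz, 1961). Since $h_q'=\sqrt q\,h_{q-1}$, Taylor's formula gives $|h_q(z+\mathrm iy)|\le e^{\sqrt q|y|+z^2/4}$. Moreover, $|\chi(z+\mathrm iy)|\le e^{y^2/2}\chi(z)$. Integrating along the lines $y\in\{0,\pm1\}$ bounds the Fourier transform of $\chi h_q$ at $\omega$ by
$$
k^C\min\big(1,e^{\sqrt q-|\omega|}\big).
$$
Truncate the inversion integral at $|\omega|=\sqrt q+C\log k$, and round the frequencies to a sufficiently fine lattice $k^{-C}\mathbb Z$. The result is a trigonometric polynomial $\tilde h_q$ as in (ii), with $\|\tilde h_q-\chi h_q\|_2\le\eta/(4\tau)$.

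Set $\mathsf wh_q=\tilde h_q$ for $1\le q\le16\tau^2$, and $\mathsf wh_q=\mathsf w_0h_q$ otherwise. Then $\|\mathsf w-\mathsf w_0\|\le\eta$, which proves (i). ∎

## S.3 Proof of Proposition S.1

The functional $f_q(x)=p\int_{B_q}G_0(x)(t)\,dt$ belongs to $\mathcal F$, and $\mathbb E[\tilde Y_{i,q}\mid X_i]=f_q(X_i)$. By conditional independence, the expected criterion in (1) is $\|f_q(X)-\theta^\top\varphi(X)\|_2^2$ plus a constant.

Apart from a term free of $\theta$, the criterion is $\theta^\top\hat\Gamma\theta-\theta^\top\hat g$, where
$$
\hat\Gamma=\frac1n\sum_i\Phi_i'\Phi_i''^\top,\qquad\hat g=\frac1n\sum_i\tilde Y_{i,q}(\Phi_i'+\Phi_i'').
$$
The entries of $\hat\Gamma$ have variance at most $M^4/n$. Those of $\hat g$ have variance at most $CpM^2/n$, by Lemma S.5(i) and the Cauchy–Schwarz inequality. Bound the largest entrywise deviation by the Euclidean norm of all deviations. The expected supremum of the centered criterion over $|\theta|_1\le M$ is then at most $CM^5/\sqrt n$. Hence
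$$
\mathbb E\{f_q(X)-\hat\theta_q^\top\varphi(X)\}^2\le\mathcal A(\varphi)+Cn^{-1/4}.
$$
Average over $q$. By Assumption 3.2(ii), replacing $G_0(X)$ by its bin averages adds at most $C_0^2p^{-2}$ to the risk. ∎

## S.4 Proof of Proposition S.2

**Reduction to a Lipschitz function.** For an integer $u\ge1$, let $[x]_u$ be $x$ clipped pointwise to $[-u,u]$. Define
$$
f_u(x)=\inf_y\big\{f([y]_u)+C_0u^\nu\epsilon^{\alpha-1}\|x-y\|_{\sup}\big\},\qquad
\tilde f(x)=\sum_{u\ge1}\big(1-\big|\,\|x\|_{\sup}+1-u\big|\big)_+f_u(x).
$$
Since $t^\alpha\le\epsilon^\alpha+\epsilon^{\alpha-1}t$, we have $|f_u(x)-f([x]_u)|\le C_0u^\nu\epsilon^\alpha$. The weights sum to one, and vanish unless $\|x\|_{\sup}<u<\|x\|_{\sup}+2$. Therefore $|\tilde f(x)-f(x)|\le C(2+\|x\|_{\sup})^\nu\epsilon^\alpha$, and the local Lipschitz constant of $\tilde f$ is at most $C(2+\|x\|_{\sup})^\nu\epsilon^{\alpha-1}$.

By Lemma S.5(i), it suffices to approximate $F(\xi)=\tilde f(\sum_{j\le d}\xi_j\psi_j)$, and $\|F\|_4\le C$. Within a block, $\|\sum_j\pm j^\beta\psi_j\|_{\sup}\le C$ for every choice of signs. Differentiating in these directions gives, almost everywhere and for every block,
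$$
\sum_{j\in\text{block}}j^\beta|\partial_jF|\le\Lambda,\qquad\text{where}\quad\|\Lambda\|_2\le C\epsilon^{\alpha-1}.
\tag{S.2}
$$
Expand $F(\xi'+a_0Z)=\sum_\gamma c_\gamma(\xi')h_\gamma(Z)$. We apply Lemma S.6 conditionally on $\xi'$. In each case, $\Pi$ denotes the orthogonal projection that keeps the terms with $\mu(\gamma)\le\tau$.

**Case (a).** Put $\tau=k^{1+\beta}\log^2k$, and let $q_0$ be the least integer with $2^{q_0}>4\tau$. Take
$$
\pi_j=j^\beta\sum_{q=0}^{q_0}2^q\delta_{4^{-q}},\qquad\text{so that}\quad w_j=(q_0+1)j^\beta .
$$
There are at most $C\log k$ blocks, so (S.2) and Lemma S.6 give $\|F-\Pi F\|_2\le C\epsilon^\alpha$.

When $\gamma_j\ge1$, consider the largest $q\le q_0$ with $4^q\le\gamma_j$. This shows that $\mu(\gamma)\ge\frac14\sum_jj^\beta\min(\sqrt{\gamma_j},2^{q_0})$. Every retained index therefore satisfies
$$
\sum_jj^\beta\sqrt{\gamma_j}\le4\tau .
\tag{S.3}
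$$
Its entries are at most $16\tau^2$. Its support has at most $C\tau^{1/(1+\beta)}\le s:=Ck\log^2k$ elements. Hence at most $k^{Cs}$ indices are retained.

Let $\mathcal W$ apply the operator $\mathsf w$ of Lemma S.8 in every coordinate of $Z$. All its partial products have norm at most $(1+2\epsilon/d)^d\le e^2$. Telescoping gives $\|F-\mathcal WF\|_2\le3e^2\epsilon\|F\|_4$, so
$$
\|F-\mathcal W\Pi F\|_2\le C\epsilon^\alpha .
$$
Since $F$ is a function of $\xi$, the same bound holds with $\mathbb E[\mathcal W\Pi F\mid\xi]$ in place of $\mathcal W\Pi F$.

Each term of $\mathcal W\Pi F$ has the form $\Gamma_\gamma(\xi_A,\xi')$, where $A=\operatorname{supp}\gamma$ and
$$
\Gamma_\gamma(y,\xi')=c_\gamma(\xi')\prod_{j\in A}(\mathsf wh_{\gamma_j})\Big(\frac{y_j-\xi_j'}{a_0}\Big).
$$
Lemma S.7 applies with $B=k^{Cs}$. By (S.3) and Lemma S.8(ii), the frequencies satisfy $\sum_jj^\beta|\omega_j|\le C\tau\log k$. Taking $D=\lceil Cs\log k\rceil$ makes the sum of all the errors from Lemma S.7 at most $\epsilon$. The approximant is thus a combination of atoms as in case (a).

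**Case (b).** Take $\tau=k$ and $\pi_j=w_j\delta_\infty$, where $w_j=(j/k)^{\beta/2}\mathbf 1(j>k)$. By (S.2), $\sum_jw_j|\partial_jF|\le Ck^{-\beta}\Lambda$. Lemma S.6 again gives $\|F-\Pi F\|_2\le C\epsilon^\alpha$.

An index is retained exactly when its support lies in $\mathcal S=\{A:\sum_{j\in A}w_j\le k\}$. This family is closed under taking subsets, and its members have at most $2k$ elements. A standard count, also used by Liu (2026), gives
$$
|\mathcal S|\le e^k\prod_j(1+e^{-w_j})\le C^k .
$$
By inclusion–exclusion,
$$
\Pi=\sum_{A\in\mathcal S}b_A\,\mathbb E[\,\cdot\mid\xi',Z_A],\qquad\sum_A|b_A|\le C^k .
$$

On $[-k,k]^d$, both $F$ and its Lipschitz constant are bounded by $k^C$. Extend this restriction periodically by reflection, and take a tensor Fejér mean of order $k^C$. The complement of the cube has probability at most $2de^{-ck^2}$. We therefore obtain a trigonometric polynomial $\tilde F$, bounded by $k^C$, with $\|F-\tilde F\|_2\le C\epsilon$. It follows that
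$$
\|F-\mathbb E[\Pi\tilde F\mid\xi]\|_2\le C\epsilon^\alpha .
$$
Each $\mathbb E[\tilde F\mid\xi',Z_A]$ has the form required in Lemma S.7, with $B=k^C$. Taking $D=\lceil Ck\rceil$ makes the total additional error at most $\epsilon$. This gives atoms as in case (b).

**Counting.** In both cases, each coordinate of a frequency takes one of at most $k^C$ fixed values. Hence at most $k^{CH}$ atoms can occur, from a family that depends on neither $f$ nor the covariance. Lemma S.7 bounds the total coefficient norm by $k^{CH}$. ∎

## S.5 Proof of Proposition S.3

We first treat design (U). Constants may depend on an integer $A_0$, which is chosen after $C_1$. The constant $c_1$ is chosen last.

**Coordinates.** Let $d=\lfloor k^{2+2/\beta}\rfloor$. Divide $[0,1]$ into cells of length $\delta=k^{-A_0}$, and let $\bar x$ be the step function of cell averages of $x$. Put $\bar\xi_j=\xi_j(\bar X)$. For large $A_0$, (B1) and Lemma S.5(ii) give
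$$
\sum_{j\le d}\|\bar\xi_j-\xi_j(X)\|_2\le Cd^{1+\beta}\delta^{\beta'}\le\epsilon .
$$
Thus Proposition S.2 applies to $\bar\xi$. By Lemma S.5(i), we also have $\|f(X)-f(\sum_{j\le d}\bar\xi_j\psi_j)\|_2\le C\epsilon^\alpha$ for all $f\in\mathcal F$.

An atom equals $e^{\mathrm i\ell(\bar X)}\bar\xi^\gamma$, where $\ell=\sum_j\omega_j\xi_j$. This signed measure has at most $CH$ point masses and total variation at most $CT$. For each atom, we construct a statistic $\Phi$ from at most $J/2$ measurements such that
$$
\big\|\mathbb E[\Phi\mid X]-e^{\mathrm i\ell(\bar X)}\bar\xi^\gamma\big\|_2\le\epsilon k^{-C_1H},\qquad\|\Phi\|_4\le M .
\tag{S.4}
$$
This suffices. Compute the real and imaginary parts of all these statistics on two disjoint halves of the measurements. For small $c_1$ we have $2k^{C_1H}\le M$, so they form split features with $\mathcal A(\varphi)\le C\epsilon^{2\alpha}$.

**The statistic.** For $\lambda=\ell$ or $\lambda=\xi_j$, write $\lambda(\bar x)=\int\lambda^\delta x$, where $\lambda^\delta$ is a step function bounded by $k^C$. One measurement gives
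$$
W=\lambda^\delta(S)\{X(S)+\sigma\eta\},\qquad\mathbb E[W\mid X]=\lambda(\bar X),\qquad\|W\|_q\le k^C\sqrt q .
$$
From distinct measurements, form $W_1,\dots,W_D$ for $\ell$, where $D$ is chosen below. Likewise form $W_1',\dots,W'_{|\gamma|}$ for the factors of $\bar\xi^\gamma$.

A separate batch of measurements supplies a pilot estimate of $\ell(\bar X)$. It is specified by an event $\mathcal E$ and weights $b_l$, both determined by the locations in that batch, with $\sum_l|b_l|\le CT$. On $\mathcal E$, put
$$
y=\sum_lb_lX(S_l),\qquad\hat y=y+\sigma\sum_lb_l\eta_l,\qquad\varsigma^2=\sigma^2\sum_lb_l^2,\qquad\Delta=\ell(\bar X)-y .
$$
Let $\bar\varsigma$ bound $\varsigma$ on $\mathcal E$, and let $V$ bound the variance of $\Delta$ given the locations. With an auxiliary standard normal $\eta'$, define
$$
\Psi(z)=e^{\mathrm iz}\sum_{q<D}\frac{\mathrm i^q}{q!}\prod_{l=1}^q(W_l-z),\qquad
\Phi=\frac{\mathbf 1_{\mathcal E}}{\mathbb P(\mathcal E)}\;\mathbb E_{\eta'}\Psi(\hat y+\mathrm i\varsigma\eta')\prod_lW_l' .
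$$
The imaginary noise is the correction of Stefanski (1989). Given $X$, the locations and the $W_l$, the variable $\hat y+\mathrm i\varsigma\eta'$ is rotation invariant about $y$. Since $\Psi$ is entire of exponential type, its conditional mean is $\Psi(y)$. Averaging next over the $W_l$ and $W_l'$ gives
$$
\mathbb E[\Phi\mid X]=\bar\xi^\gamma\;\mathbb E\Big[e^{\mathrm iy}\sum_{q<D}\frac{(\mathrm i\Delta)^q}{q!}\,\Big|\,X,\mathcal E\Big].
$$
The Taylor remainder of $e^{\mathrm i\Delta}$ is at most $|\Delta|^D/D!$. By Gaussian moment bounds, the bias in (S.4) is at most
$$
(CV/D)^{D/2}(8\kappa H)^{H/2}.
\tag{S.5}
$$

Next, $|e^{\mathrm i(\hat y+\mathrm i\varsigma\eta')}|=e^{-\varsigma\eta'}$ has $L^8$ norm at most $e^{4\bar\varsigma^2}$. Each term of $\Phi$ has at most $D+H$ other random factors, each with $L^q$ norm at most $k^C\sqrt q$. Our choices below satisfy $D\le k^C$, so Hölder's inequality gives
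$$
\|\Phi\|_4\le\mathbb P(\mathcal E)^{-1}e^{4\bar\varsigma^2}k^{C(D+H)} .
\tag{S.6}
$$

**The pilot under condition (i).** Split each point mass of $\ell$, of weight $a$, into $\lceil|a|P/T\rceil$ equal parts. There are $P'\le CP$ parts, with weights $b_l$ satisfying $|b_l|\le T/P$. Use a batch of $P'$ measurements. Let $\mathcal E$ be the event that, for every $l$, the $l$-th location falls in the cell of the $l$-th part. Then
$$
\mathbb P(\mathcal E)=\delta^{P'},\qquad\bar\varsigma^2\le C\sigma^2T^2/P,\qquad V\le CT^2\delta^{2\beta'} .
$$
Take $D=H$. For large $A_0$, (S.5) is at most $\epsilon k^{-C_1H}$. The logarithm of (S.6) is at most $C(P\log k+\sigma^2T^2/P)\le m/20$. The number of measurements used is at most $CP\le J/2$. This proves (S.4).

**The pilot under condition (ii).** Put $h=(\sigma^2/J)^{1/(2\beta+1)}\le1$, so that $h^{2\beta}=\sigma^2/(Jh)=v$. By assumption, $J\ge Jh\ge m$. Use a batch of $\lfloor J/4\rfloor$ measurements.

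For each support point $s$ of $\ell$, choose an interval of length $h$ in $[0,1]$ that contains $s$. Cut it into $2r$ equal pieces and keep every second piece. Let $\mathcal E$ be the event that every kept piece contains at least $Q=\lceil cJh\rceil$ locations. For small $c$, the Chernoff bound gives $\mathbb P(\mathcal E^c)\le CHe^{-c'm}$ with a constant $c'>0$. This is at most $1/2$ because $H\le c_1m$.

On $\mathcal E$, form $Q$ disjoint $r$-tuples, each with one location from every kept piece. Average their Lagrange interpolants at $s$. The resulting weights reproduce polynomials of degree less than $r$. They have $\ell_1$ norm at most $C$ and Euclidean norm at most $C/\sqrt Q$. Combine these weights using the masses of $\ell$. By Lemma S.5(ii) and (iii),
$$
\bar\varsigma^2\le CT^2v,\qquad V\le CT^2(h^{2\beta}+\delta^{2\beta'})\le C(T^2v+1).
$$
Take $D=\lceil C(T^2v+H\log k)\rceil$ with $C$ large. Then (S.5) is at most $\epsilon k^{-C_1H}$. The logarithm of (S.6) is at most $C(T^2v\log k+H\log^2k)\le m/20$. Finally, $D+H\le Cc_1m\le J/4$. This proves (S.4).

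**Design (G).** If $J$ is bounded by a constant, zero features suffice. Otherwise take $d=\min(J-1,\lfloor k^{2+2/\beta}\rfloor)$ and $\bar x=x$. By (B1), all required points lie on the grid. By Lemma S.5(i), the squared truncation error is at most $C(\epsilon^2+J^{-2\beta}\log k)^\alpha$.

We obtain conditionally independent data by Gaussian sample splitting (see Nemirovski, 2000). Adding and subtracting an independent copy of the noise turns the data vector into two conditionally independent vectors, each with twice the noise variance. Do this twice, and give two of the four copies to each of $\Phi'$ and $\Phi''$. One copy supplies the pilot. Split the other into $D+H$ copies, each with noise variance at most $k^C$. Applying $\ell$ or $\xi_j$ to these copies supplies the $W_l$ and $W_l'$.

If $Jh\ge8r$, use the preceding pilot, for which $\mathcal E$ is now certain. Otherwise use the weights of $\ell$ itself. Then $V=0$ and $\bar\varsigma^2\le C\sigma^2T^2\le CT^2v$, because $\sigma^2=Jhv$. In either case, the same choice of $D$ gives (S.4). Averaging $\hat G$ over the auxiliary randomness can only reduce its risk. ∎

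## S.6 Proof of Proposition S.4

We use operators $G_0(x)(t)=f(x)$, and reveal each $f(X_i)$ exactly. Suppose that the laws of the data under $f$ and $-f$ have total variation distance at most $1/2$. Then the Bayes risk for the uniform prior on $\{f,-f\}$ is at least $\frac12\|f(X)\|_2^2$, by the parallelogram identity.

**Part (i).** For $b:\{-1,1\}^k\to\{-1,1\}$, define
$$
f_b(x)=c\;b\big(\operatorname{sgn}\zeta_1(x),\dots,\operatorname{sgn}\zeta_k(x)\big)\Big(1\wedge k^{-\beta}\min_j|\zeta_j(x)|\Big)^\alpha .
$$
The last factor is $\alpha$-Hölder with a bounded constant. If some $\zeta_j$ has different signs at $x$ and $x'$, that factor is at most $C\|x-x'\|_{\sup}^\alpha$ at both points. Thus $f_b\in\mathcal F$ for small $c$. Since $\min_j|\zeta_j(X)|\ge1/(2k)$ with probability at least $1/2$,
$$
\|f_b(X)\|_2^2\ge ck^{-2\alpha(\beta+1)} .
$$

First take $k=J+1$, and let $b$ be the product of the signs. The locations on any one curve miss some $I_j$. Then $\zeta_j(X)$ is independent of the measurements and the other $\zeta_{j'}(X)$, jointly. Changing its sign shows that $f_b$ and $-f_b$ give the same law of the data. This yields $cJ^{-2\alpha(\beta+1)}$.

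Next take $k=\lceil\log_2(2n)\rceil$, and let $b$ be uniformly random. The sign vector of the new curve is uniform and independent of the magnitudes $|\zeta_j(X)|$. With probability at least $1/2$, it differs from the sign vectors of all training curves. On that event, $f_b(X)$ has a symmetric posterior. This yields $cm^{-2\alpha(\beta+1)}$, even for completely observed curves. Liu (2026) gives related constructions in Hilbert space.

**Part (ii).** For $T\ge k^\beta$, put
$$
f(x)=cT^{-\alpha}\sin\{Tk^{-\beta}\zeta_j(x)\}.
$$
Then $f\in\mathcal F$ for small $c$, and $\|f(X)\|_2^2\ge cT^{-2\alpha}$. If $N=0$, then $\zeta_j(X)$ is independent of the measurements. Hence $f$ and $-f$ are indistinguishable, and we take $T=k^\beta$.

Now let $\sigma>0$. Write $X=X^\circ+\zeta_j(X)g_j$, where $X^\circ$ is independent of $\zeta_j(X)$. Given $X^\circ$ and the measurements, $\zeta_j(X)$ is normal with precision
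$$
1+\sigma^{-2}\sum_lg_j(S_l)^2\le1+CNk^{-2\beta}/\sigma^2 .
$$
Choose $T^2=Cm(k^{2\beta}+N/\sigma^2)$ with $C$ large. The phase $Tk^{-\beta}\zeta_j(X)$ then has conditional variance $w\ge2\log(16n)$.

By its Fourier series, the conditional law of the phase modulo $2\pi$ is within total variation distance $\sum_{q\ge1}e^{-q^2w/2}\le1/(8n)$ of the uniform law. The sine of a uniform phase is symmetric. The laws of one observation under $f$ and $-f$ are therefore within $1/(4n)$ of each other, and those of the whole sample are within $1/4$. The Bayes risk is thus at least $cT^{-2\alpha}$. ∎
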